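\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{example}[theo]{Example}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assp}[theo]{Assumption}

\begin{document}

\title{\Large\bf Sharp Point-wise Hessian Estimates for Score-based Generative Models on Rough Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data on a smooth compact $d$-dimensional manifold, Mooney, Wang, Xin and Yu proved that the Hessian of the score potential is $O(1/t)$ at almost every point of the ambient space. We determine how much smoothness this requires, and what replaces it on rougher supports. \textit{For Sobolev manifolds}, the bound holds throughout the class $W^{2,p}$ if and only if $p\ge d-1$ and $p>d/2$. For $d\ge3$ the critical exponent is thus included, and lies one below the Alexandrov--Bakelman--Pucci exponent. \textit{For H\"older manifolds} of class $C^{1,\alpha}$, exactly one logarithm can be lost. At almost every point the Hessian is at most $\big((d-k)\frac{1-\alpha}{1+\alpha}\|A\|+o(1)\big)\log(1/t)/t$, where $A$ is the derivative of the nearest point projection and $k$ is its rank. For every $1\le k<d$, this constant is attained on a set of positive volume.
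\end{abstract}

\section{Introduction}

Score-based generative models \cite{Song} corrupt data with Gaussian noise and undo the corruption with a drift built from the score, the gradient of the noised log-density. The stability of the backward dynamics depends on the Hessian of that log-density. Under the manifold hypothesis the score is singular as the noise variance $t$ tends to zero \cite{Pid,DB}, and the Hessian can be of order $1/t^2$.

Mooney, Wang, Xin and Yu \cite[Section 3.3]{MWXY} showed that this worst case is exceptional. If the data distribution is comparable to the uniform one on a smooth compact $d$-dimensional manifold, then the Hessian is at most $C_x/t$ at almost every $x\in\R^n$. They remark, without naming a class, that less regular manifolds could be allowed. We ask which ones.

Their proof is Laplace's method at the nearest point to $x$, and it uses a second order expansion of the manifold there. A rough manifold may have such an expansion at almost all of its points while a set of positive volume projects onto the remaining null set. Excluding this is a Lusin (N) property of the normal bundle. Its Sobolev exponent is $p=d$, as in the Alexandrov--Bakelman--Pucci (ABP) estimate, so the natural guess is $W^{2,d}$.

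\textbf{The aim of this work} is to show that 1) the true threshold is $W^{2,d-1}$, so the bound survives where Laplace's method does not apply, and 2) on rougher supports the bound fails by a logarithm whose sharp coefficient can be computed.

\paragraph{Related work}
The closest result is the theorem of \cite{MWXY} just quoted. At first order no regularity is needed: the posterior mean converges to the nearest point whenever that point is unique \cite{Wan}. At second order, Chen, Li and Yao \cite{CLY} expand the Hessian uniformly in a tubular neighborhood of a $C^6$ manifold. Brosse and Dalalyan \cite{BD} treat manifolds with corners, at distance $O(\sqrt t)$ from the support. For general low-dimensional supports, Mu et al.\ \cite{Mu} prove moment bounds on the rescaled Hessian, again near the support. These results do not control the Hessian at a fixed point off a manifold of zero reach. The Lusin (N) property of normal bundles is studied in \cite{San} and, for $W^{2,d}$ hypersurfaces, in \cite{SV}. Our pairing of touching paraboloids with maximal functions is in the spirit of Caffarelli \cite{Caf}. The Cantor surface underlying our examples is a gradient analogue of Ponomarev's counterexample to the (N) property \cite{Pon}.

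\medskip
\textbf{The main results are:}
\begin{itemize}
\item The $O(1/t)$ bound, with its exact leading term, almost everywhere for $W^{2,p}$ manifolds of any codimension when $p\ge d-1$ and $p>d/2$.
\item Counterexamples for every other pair $(d,p)$. They can be taken in $C^{1,\alpha}$ for any $\alpha<1$, with the uniform distribution.
\item An $O(\log(1/t)/t)$ bound almost everywhere for all Ahlfors regular data, fractal or not, with the optimal constant in each class $C^{1,\alpha}$.
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:sob} contains the Sobolev threshold and Section \ref{sec:log} the logarithmic law. The classical facts that we use, and the proofs, are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background and Setting}

Let $\pi_0$ be a finite positive measure with compact support $D_0\subset\R^n$. As in \cite{MWXY}, we work with the heat flow and its score potential,
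\[
\bar p(t,x)=(2\pi t)^{-n/2}\int e^{-|x-z|^2/2t}\,d\pi_0(z),\qquad \bar q=-\log\bar p .
\]
If $dX_t=-\frac12X_t\,dt+dW_t$ and $X_0\sim\pi_0$, then $e^{t/2}X_t$ has density $\bar p(e^t-1,\cdot)$. The following assumption is in force throughout.

\begin{assp}\label{ass}
There are $d>0$ and $C$ such that $C^{-1}r^d\le\pi_0(B(z,r))\le Cr^d$ for all $z\in D_0$ and $0<r\le1$.
\end{assp}

On a compact Lipschitz $d$-manifold this says that $\pi_0$ is comparable to the uniform distribution. A \emph{closed} manifold is compact, embedded and without boundary. It is of class $W^{2,p}$ (respectively $C^{1,\alpha}$) if near each point it is, after a rigid motion, the graph of a Lipschitz map of that class. We read $C^{1,0}$ as $C^1$.

\subsection{Basic Ideas from the Convexity of the Distance Problem}

Define
\[
u(x)=\max_{z\in D_0}\Big(x\cdot z-\frac{|z|^2}2\Big),\qquad
f_x(z)=\frac{|x-z|^2-\dist(x,D_0)^2}{2}=u(x)-x\cdot z+\frac{|z|^2}2 .
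\]
The posterior of the data given $x$ is $\mu_{t,x}=Z^{-1}e^{-f_x/t}\pi_0$, with $Z=\int e^{-f_x/t}d\pi_0$. Differentiation gives the well-known identity
\begin{equation}\label{cov}
tD^2\bar q(t,x)=I_n-t^{-1}\Cov(\mu_{t,x}).
\end{equation}

The function $u$ is convex, and every nearest point to $x$ belongs to $\partial u(x)$. By Lemma \ref{tools}(a), almost every $x$ is \emph{regular} in the following sense: it has a unique nearest point $y=P(x)$, the function $u$ has a second order expansion at $x$ with Hessian $A=A(x)$, and all nearest points to $x+h$ equal $y+Ah+o(|h|)$. Thus $A$ is the derivative of the projection $P$.

Fix a regular $x$. The definition of $u$ gives $f_x(z)\ge h\cdot(z-y)-[u(x+h)-u(x)-h\cdot y]$ for $z\in D_0$. Taking $h=(z-y)/a$, we get for every $a>\|A\|$
\begin{equation}\label{growth}
f_x(z)\ge\frac{|z-y|^2}{2a}\qquad\text{for $z\in D_0$ near $y$}.
\end{equation}
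Since $u(x')\ge u(x)+(x'-x)\cdot y$, we also have
\begin{equation}\label{shift}
f_x(z)\le f_{x'}(z)+(x'-x)\cdot(z-y)\qquad\text{for all $x'$ and $z$}.
\end{equation}
Finally, $f_x(z)\le C|z-y|$ gives $Z\ge ct^d$. Hence the posterior mass outside any fixed neighborhood of $y$ is $O(e^{-c/t})$.

\paragraph{General notations}
We write $\|\cdot\|$ for the spectral norm and $|E|$ for Lebesgue outer measure. The constants $c,C>0$ may change from line to line. They never depend on $t$ or on the scale under consideration.

\section{Sharp Sobolev Threshold for the Hessian Bound}\label{sec:sob}

\subsection{Hessian Estimate below the ABP Exponent}

\begin{theo}\label{thm:sob}
Let $1\le d<n$ and $1\le p\le\infty$ satisfy
\begin{equation}\label{range}
p\ge d-1\quad\text{and}\quad p>d/2 .
\end{equation}
If $D_0$ is a closed $d$-manifold of class $W^{2,p}$, then for almost every $x\in\R^n$
\[
\lim_{t\to0}tD^2\bar q(t,x)=I_n-A(x).
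\]
In particular, $\|D^2\bar q(t,x)\|\le C_x/t$ for $0<t\le1$.
\end{theo}

See Section \ref{pf:sob} for the proof. The exponent arises as follows. A patch of radius $\rho$ and curvature $\lambda$ attracts a volume of order $(\lambda\rho)^d$. Summing these volumes leads to the ABP exponent. However, the posterior variance can be large only if a second point of $D_0$ nearly ties with the nearest one. Near ties occupy only a volume of order $\rho(\lambda\rho)^{d-1}$. They must be excluded with a margin of $\log\lambda$, and a doubly exponential choice of curvature levels absorbs this factor even at $p=d-1$.

\begin{rmk}
For $d\ge2$, Section \ref{pf:base} (with $k=0$ and $\psi=0$) gives a hypersurface of class $W^{2,p}$ for all $p<d$ such that a set of positive volume projects onto a null subset of it. So Theorem \ref{thm:sob} does cover manifolds without the Lusin (N) property.
\end{rmk}

\begin{rmk}\label{rmk:bdry}
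The bound $C_x/t$ also holds almost everywhere if $D_0$ is a compact $C^1$ manifold with $C^2$ boundary whose interior is of class $W^{2,p}$, with $p$ as in \eqref{range}. The proof of Theorem \ref{thm:sob} is local, so only the case $y=P(x)\in\partial D_0$ needs attention. The pairs $(y,\xi)$ with $\xi\perp T_yD_0$ form a null subset of the normal bundle of $\partial D_0$, which is an $n$-dimensional $C^1$ manifold. We may therefore assume that $x$ is regular and $x-y\not\perp T_yD_0$. In a boundary chart $(s',s_d)$, $s_d\ge0$, centered at $y$, the function $f_x$ is then comparable to $|s'|^2+s_d$. Hence $\Cov(\mu_{t,x})=O(t)$.
\end{rmk}

\subsection{Loss of the Bound}

In all our examples $D_0$ is a closed hypersurface in $\R^{d+1}$ and $\pi_0$ is its uniform distribution.

\begin{example}[Subcritical exponents]\label{ex:sob}
Let $d\ge3$, $1\le p<d-1$ and $0\le\alpha<1$. There is a $D_0$ of class $W^{2,p}\cap C^{1,\alpha}$ such that
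\[
\limsup_{t\to0}\frac{t\|D^2\bar q(t,x)\|}{\log(1/t)}>0
\]
on a set of positive volume.
\end{example}

\begin{example}[Curves and $W^{2,1}$ surfaces]\label{ex:moat}
Let $d\ge1$ and $0\le\alpha<1$, and let $\vartheta(t)>0$ tend to $0$ as $t\to0$. There is a $D_0$ of class $C^{1,\alpha}$ such that
\[
\limsup_{t\to0}\frac{t\|D^2\bar q(t,x)\|}{\vartheta(t)\log(1/t)}=\infty
\]
on a set of positive volume on which $A=0$. If $d=2$, then $D_0$ is also of class $W^{2,1}$.
\end{example}

The constructions are given in Sections \ref{pf:base}--\ref{pf:moat}. They transfer to any $\R^n\supset\R^{d+1}$, because the posterior depends only on the first $d+1$ coordinates of $x$. The pairs excluded by \eqref{range} are $(d,p)=(2,1)$ and those in Example \ref{ex:sob}, so we obtain a complete answer.

\begin{cor}
Let $1\le d<n$ and $1\le p\le\infty$. The bound $\|D^2\bar q(t,x)\|\le C_x/t$, $0<t\le1$, holds almost everywhere for every closed $W^{2,p}$ $d$-manifold in $\R^n$ if and only if \eqref{range} holds.
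\end{cor}

\section{Sharp Logarithmic Growth on Rough Supports}\label{sec:log}

Once the $O(1/t)$ bound is lost, the next question is how much of the gap up to $1/t^2$ can occur on a set of positive volume.

\begin{theo}\label{thm:log}
Suppose either that $0<\alpha\le1$ and $D_0$ is a closed $C^{1,\alpha}$ $d$-manifold, or that $\alpha=0$ and $\pi_0$ is any measure satisfying Assumption \ref{ass}. For almost every $x\in\R^n$, the rank $k$ of $A(x)$ is at most $d$, and
\begin{equation}\label{loglaw}
\limsup_{t\to0}\frac{t\|D^2\bar q(t,x)\|}{\log(1/t)}\le(d-k)\,\frac{1-\alpha}{1+\alpha}\,\|A(x)\| .
\end{equation}
\end{theo}

See Section \ref{pf:log} for the proof. The constant cannot be lowered.

\begin{example}[Equality]\label{ex:log}
Let $1\le k<d$ be integers and $0\le\alpha<1$. There are a $D_0$ of class $C^{1,\alpha}$ and a set of positive volume on which $A(x)$ is an orthogonal projection of rank $k$ and equality holds in \eqref{loglaw}.
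\end{example}

This example is built in Section \ref{pf:gate}. A full logarithm thus requires an intermediate rank $0<k<d$. On a curve there is none, so the Hessian is $o(\log(1/t)/t)$ almost everywhere. By Example \ref{ex:moat}, no better rate holds for all $C^{1,\alpha}$ curves when $\alpha<1$.

\begin{rmk}
The upper limits in the examples cannot be limits. The matrix $t^{-1}\Cov(\mu_{t,x})$ is the Hessian of $t\log\int e^{(x\cdot z-|z|^2/2)/t}d\pi_0(z)$, which is convex and Lipschitz uniformly in $t$. This Hessian is therefore bounded in $L^1_{\rm loc}$, and Fatou's lemma gives $\liminf_{t\to0}t\|D^2\bar q(t,x)\|<\infty$ almost everywhere.
\end{rmk}

\section{Conclusion}

We identified the Sobolev classes of data manifolds for which the Hessian of the score potential is $O(1/t)$ at almost every point. The threshold is set by the volume of near ties for the nearest point, and lies one below the ABP exponent when $d\ge2$. On rougher Ahlfors regular supports at most one logarithm is lost. Its optimal coefficient is determined by the H\"older exponent and the derivative of the projection.

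\paragraph{Limitation}
As in \cite{MWXY}, the point $x$ is fixed while $t\to0$, and $C_x$ is not uniform in $x$. A sampling trajectory approaches the support, so these results do not by themselves give complexity bounds. We have not treated boundaries rougher than those in Remark \ref{rmk:bdry}, nor found the best coefficient of the logarithm within a subcritical Sobolev class.

\appendix

\section{Classical tools}

Besides the Hardy--Littlewood maximal theorem, we use the following facts.

\begin{lem}\label{tools}
\begin{enumerate}
\item[(a)] {\rm(Alexandrov, Mignot; see \cite[Theorem 14.25]{Vil}.)} If $u:\R^n\to\R$ is convex, then at almost every $x$ it has a second order Taylor expansion with some Hessian $A$, and $\sup_{z\in\partial u(x+h)}|z-\nabla u(x)-Ah|=o(|h|)$.
\item[(b)] {\rm(\cite[3.1.16]{Fed}.)} A map that is approximately differentiable almost everywhere agrees with a $C^1$ map outside a set of arbitrarily small measure.
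\item[(c)] {\rm(Poincar\'e and Morrey inequalities; \cite{CZ}.)} Let $1\le p_1<\infty$, $p_1>d/2$ and $0<\sigma<\min\{1,2-d/p_1\}$. Let $F\in W^{2,p_1}_{\rm loc}(\R^d;\R^n)$ be continuous. If $L$ is the mean of $DF$ over a closed ball $B$ of radius $\rho$, then for $s,s'\in B$
\[
|F(s)-F(s')-L(s-s')|\le C\Big(\frac1{|B|}\int_B|D^2F|^{p_1}\Big)^{1/p_1}\rho^2\Big(\frac{|s-s'|}\rho\Big)^\sigma .
\]
Moreover, $F$ has a second order Taylor expansion almost everywhere.
\item[(d)] {\rm(\cite[Chapter VI]{Stein}.)} The complement of a nonempty closed set $\Gamma$ is a union of non-overlapping cubes $Q$ with $\diam Q\le\dist(Q,\Gamma)\le4\diam Q$. It carries a smooth function $\Delta$ comparable to $\delta=\dist(\cdot,\Gamma)$, with $|D^l\Delta|\le C_l\delta^{1-l}$. The constants do not depend on $\Gamma$.
\end{enumerate}
\end{lem}

\section{Proofs}

\subsection{The Volume of Near Ties}

For compact $K\subset\R^n$ and $H>0$, let $T_H(K)$ be the set of $x$ for which there are a nearest point $y\in K$ and a point $z\in K\setminus\{y\}$ with
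\[
|x-z|^2-|x-y|^2\le2H|z-y|^2 .
\]

\begin{lem}\label{lem:tie}
Every axis-parallel cube $Q$ of side $\ell$ satisfies $|T_H(K)\cap Q|\le C_nH\diam(K)\,\ell^{n-1}$.
\end{lem}

\textbf{Proof:} Let $T^i$ be the $\sigma$-compact subset of $T_H(K)$ on which $y,z$ can be chosen with $|z_i-y_i|\ge|z-y|/\sqrt n$. These $n$ sets cover $T_H(K)$. For $x\in T^i$ put $b=z_i-y_i$ and
\[
w(s)=\max_{z'\in K}\big((x+se_i)\cdot z'-|z'|^2/2\big).
\]
This function is convex, $y_i\in\partial w(0)$, and the measure $w''$ has mass at most $\diam K$. Taking $z'=z$ and $s=2nHb$ gives
\[
\frac{s^2}{4nH}=sb-nHb^2\le w(s)-w(0)-sy_i\le|s|\,w''\big([-|s|,|s|]\big).
\]
So the maximal function of $w''$ at $0$ is at least $1/(8nH)$. By the weak $(1,1)$ inequality, $T^i$ meets each line parallel to $e_i$ in length at most $CnH\diam K$. Fubini's theorem finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sob}}\label{pf:sob}

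We may assume $p<\infty$. After a rigid motion and a cutoff, a piece of $D_0$ is parametrized by $F(s)=(s,\phi(s))$, where $\phi\in W^{2,p}(\R^d;\R^{n-d})$ is Lipschitz with compact support. Choose a ball $V\subset\R^d$ and $r_0\in(0,1)$ so that $F(B(s,r_0))$ is a neighborhood of $F(s)$ in $D_0$ for every $s\in V$. Let $X$ be the set of regular $x\in B(0,R)$ with $P(x)=F(s_x)$ for some $s_x\in V$. Countably many such sets cover all regular points. By \eqref{cov}, it suffices to prove $t^{-1}\Cov(\mu_{t,x})\to A(x)$ for almost every $x\in X$.

Take $p_1=p$ if $d\le2$, and $d/2<p_1<d-1$ if $d\ge3$. Fix $\sigma$ as in Lemma \ref{tools}(c), and set
\[
\kappa(s,r)=3+\Big(\frac1{|B(s,r)|}\int_{B(s,r)}|D^2\phi|^{p_1}\Big)^{1/p_1},\qquad G(s)=\sup_{r>0}\kappa(s,r).
\]
Note that
\begin{equation}\label{nest}
\kappa(s,r)\le(r'/r)^d\kappa(s',r')\qquad\text{if }B(s,r)\subset B(s',r').
\end{equation}
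The open sets $\Omega_\lambda=\{G>\lambda\}$ satisfy
\begin{equation}\label{integrable}
\int_6^\infty\lambda^{d-2}|\Omega_\lambda|\,d\lambda<\infty .
\end{equation}
Indeed, for $d\le2$ the weak maximal inequality gives $|\Omega_\lambda|\le C\lambda^{-p}$, and $p>d-1$. For $d\ge3$ the strong one gives $G-3\in L^{d-1}$.

\medskip
\textbf{Step 1: one ball.} Let $x\in X$, $y=P(x)$, $\rho\le r_0/2$ and $|s_x-s_0|\le\rho/2$. Let $L$ be the mean of $DF$ over $B=\overline{B(s_0,\rho)}$, and write $\kappa=\kappa(s_0,\rho)$. Since $f_x(z)=\frac12|z-y|^2-(x-y)\cdot(z-y)$, Lemma \ref{tools}(c) gives
\[
\big|f_x(F(s))+L^\top(x-y)\cdot(s-s_x)\big|\le C\kappa\rho^2(|s-s_x|/\rho)^\sigma\qquad(s\in B).
\]
As $f_x\circ F\ge0$ on the sphere $|s-s_x|=\rho/2$, we get $|L^\top(x-y)|\le C\kappa\rho$. The singular values of $L$ are at least $1$, so
\begin{equation}\label{slab}
\dist\big(x,\ F(s_0)+\ker L^\top\big)\le C\kappa(s_0,\rho)\,\rho .
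\end{equation}
This $(n-d)$-plane depends only on $B$.

It also follows that $f_x(F(s))\le C\kappa\rho^2(|s-s_x|/\rho)^\sigma$ on $B$. Take $s_0=s_x$ and $\rho=r$. Then $f_x\circ F\le Ct$ on the ball of radius $r\big(\kappa(1+r^2/t)\big)^{-1/\sigma}$ about $s_x$. Hence
\begin{equation}\label{Zlow}
Z\ge c\,r^d\,\kappa(s_x,r)^{-d/\sigma}(1+r^2/t)^{-d/\sigma}\qquad\text{for all }0<r\le r_0/2 .
\end{equation}

\textbf{Step 2: near ties at high curvature.} Let $E(\lambda,H)$ be the set of $x\in X$ for which some $s$ with $0<r=|s-s_x|<r_0$ satisfies
\[
\kappa(s_x,r)>2^d\lambda\quad\text{and}\quad f_x(F(s))\le Hr^2 .
\]
We claim that for all large $\lambda$ and all $H>0$,
\begin{equation}\label{key}
|E(\lambda,H)|\le CH\lambda^{d-1}|\Omega_\lambda| .
\end{equation}

Decompose $\Omega_\lambda$ into cubes $Q$ as in Lemma \ref{tools}(d). For each $Q$ put $\rho=10\diam Q$, and pick $s_Q\notin\Omega_\lambda$ within distance $4\diam Q$ of $Q$. Then $\kappa(s_Q,\rho)\le\lambda$. Since $|\Omega_\lambda|\to0$, we have $\rho\le r_0/2$ for all $Q$ once $\lambda$ is large.

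Let $x\in E(\lambda,H)$, with $s$ and $r$ as above. By \eqref{nest}, $\kappa(s',2r)>\lambda$ for all $s'\in B(s_x,r)$, so $B(s_x,r)\subset\Omega_\lambda$. If $Q$ contains $s_x$, it follows that $r\le|s_x-s_Q|\le\rho/2$. Thus both $P(x)$ and $F(s)$ lie in $K_Q=F(\overline{B(s_Q,\rho)})\subset D_0$. As $|F(s)-P(x)|\ge r$, we conclude that $x\in T_H(K_Q)$.

By \eqref{slab}, $x$ also lies within $C\lambda\rho$ of an $(n-d)$-plane determined by $Q$. The part of this slab in $B(0,R)$ is covered by $C\ell^{d-n}$ axis-parallel cubes of side $\ell=\min\{\lambda\rho,1\}$. By Lemma \ref{lem:tie}, the points $x$ associated with $Q$ occupy a volume at most
\[
C\ell^{d-n}\cdot H\rho\,\ell^{n-1}\le CH\lambda^{d-1}\rho^d\le CH\lambda^{d-1}|Q| .
\]
Summing over $Q$ proves \eqref{key}.

\medskip
\textbf{Step 3: a logarithmic margin.} Fix $M\in\mathbb N$. Put $\lambda_i=\exp(2^i)$ and $E_i=E(\lambda_{i+1},2^{i+3}M)$. We have $E_i\subset E(\lambda,2^{i+3}M)$ for all $\lambda\in[\lambda_i,\lambda_{i+1}]$. Average \eqref{key} over this interval with the probability measure $2^{-i}d\lambda/\lambda$. For large $i$,
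\[
|E_i|\le CM\int_{\lambda_i}^{\lambda_{i+1}}\lambda^{d-2}|\Omega_\lambda|\,d\lambda .
\]
By \eqref{integrable} and the Borel--Cantelli lemma, almost every $x\in X$ lies in only finitely many $E_i$. If $2^d\lambda_{i+1}<\kappa\le2^d\lambda_{i+2}$ and $i$ is large, then $\log\kappa\le2^{i+3}$. Consequently, for almost every $x\in X$ and every $M$, there is $\Lambda(x,M)$ such that, with $0<r=|s-s_x|<r_0$,
\begin{equation}\label{margin}
f_x(F(s))\ge Mr^2\log\kappa(s_x,r)\qquad\text{whenever }\kappa(s_x,r)>\Lambda(x,M).
\end{equation}
From now on we consider only such $x$.

\medskip
\textbf{Step 4: the case $G(s_x)=\infty$.} We first show that $A=0$. Suppose $A\xi\ne0$, and let $F(s_h)$ be a nearest point to $x+h\xi$ for small $h>0$. Then $r_h=|s_h-s_x|$ is comparable to $h$, and \eqref{shift} gives $f_x(F(s_h))\le Cr_h^2$. By \eqref{margin}, $\kappa(s_x,r_h)$ stays bounded as $h\to0$. By \eqref{nest}, so does $\kappa(s_x,r)$ as $r\to0$. This contradicts $G(s_x)=\infty$.

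Now \eqref{growth} gives $f_x(F(s))/r^2\to\infty$ as $r\to0$. Hence, for each $M$, the inequality in \eqref{margin} holds for all small $r$, with no condition on $\kappa=\kappa(s_x,r)$. Fix $\varepsilon>0$ and take $M\ge2d/(\sigma\varepsilon)$. For small $r$ with $r^2\ge\varepsilon t$,
\[
e^{-f_x(F(s))/t}\le\kappa^{-Mr^2/t}\le\kappa^{-d/\sigma}e^{-Mr^2/2t}.
\]
Divide by \eqref{Zlow} at the same $r$. The powers of $\kappa$ cancel, and integration in polar coordinates yields
\[
\limsup_{t\to0}\frac1t\int|z-y|^2d\mu_{t,x}\le C\varepsilon+C\int_0^\infty\zeta(1+\zeta^2)^{d/\sigma}e^{-M\zeta^2/2}\,d\zeta ,
\]
with $C$ independent of $M$ and $\varepsilon$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $t^{-1}\Cov(\mu_{t,x})\to0=A$.

\medskip
\textbf{Step 5: the case $G(s_x)<\infty$.} Any null set $\mathcal N\subset\{G\le\lambda\}$ can be covered by balls $B(s_i,\rho_i/2)$ with $s_i\in\mathcal N$ and $\sum\rho_i^d$ arbitrarily small. By \eqref{slab}, the set $\{x\in X:s_x\in\mathcal N\}$ has volume at most $C\sum(\lambda\rho_i)^d$, so it is null. We may therefore assume that $F$ has a second order expansion at $s_x$, and that $s_x$ is a Lebesgue point of the density of $\pi_0$ in the chart.

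Write $L=DF(s_x)$. Then $f_x(F(s_x+v))=\frac12v\cdot Jv+o(|v|^2)$, where $J$ is positive definite by \eqref{growth}. Rescale $v$ by $\sqrt t$. The density is bounded and converges in $L^1_{\rm loc}$ to a positive constant, and \eqref{growth} supplies a Gaussian majorant. Hence $t^{-1}\Cov(\mu_{t,x})\to LJ^{-1}L^\top$. On the other hand,
\[
u(x+h)-u(x)-h\cdot y=\max_{z\in D_0}\big(h\cdot(z-y)-f_x(z)\big)=\tfrac12h\cdot LJ^{-1}L^\top h+o(|h|^2),
\]
because the maximizers lie within $O(|h|)$ of $y$. Thus $LJ^{-1}L^\top=A$. \qed

\subsection{Proof of Theorem \ref{thm:log}}\label{pf:log}

By Lemma \ref{tools}(b), we may assume that $x$ is a density point of a measurable set $E\ni x$ of regular points on which $P$ agrees with a $C^1$ map $\tilde P$. Then $D\tilde P(x)=A$. Let $y=P(x)$.

\medskip
\textbf{Step 1: the partition function.} We claim that for small $r$ and $0<\rho\le r$, the set $P(E\cap B(x,r))$ contains at least $c(r/\rho)^k$ points that are $2\rho$-separated. This is trivial for $k=0$. Otherwise, $\tilde P$ followed by the orthogonal projection onto the range of $A$ is a $C^1$ submersion near $x$. So the preimage under $\tilde P$ of any ball of radius $2\rho$ meets $B(x,r)$ in volume at most $C\rho^kr^{n-k}$. Since $|E\cap B(x,r)|\ge cr^n$, any maximal $2\rho$-separated subset has the claimed size.

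The balls of radius $\rho$ about these points are disjoint and lie in $B(y,Cr)$. Their total $\pi_0$-mass is at least $cr^k\rho^{d-k}$. Letting $\rho\to0$ shows $k\le d$.

If $y'=P(x')$ is one of the centers, then for $z\in D_0$
\[
f_{x'}(z)=\tfrac12|z-y'|^2-(x'-y')\cdot(z-y')\le C|z-y'|^{1+\alpha}.
\]
This is immediate for $\alpha=0$, and for $\alpha>0$ it holds because $x'-y'\perp T_{y'}D_0$. Choose $r=\sqrt t$ and $\rho=t^{1/(1+\alpha)}$. By \eqref{shift}, $f_x\le Ct$ on the part of $D_0$ in these balls. Therefore
\[
Z\ge ct^{d/2+\gamma},\qquad\gamma=(d-k)\Big(\frac1{1+\alpha}-\frac12\Big).
\]

\textbf{Step 2: the second moment.} Fix $a>\|A\|$ and $\varepsilon>0$. Put $R^2=2a(\gamma+\varepsilon)t\log(1/t)$ and $\theta=\varepsilon/(\gamma+\varepsilon)$. For $z\in D_0$ near $y$ with $|z-y|>R$, \eqref{growth} gives $e^{-f_x(z)/t}\le t^\gamma e^{-\theta|z-y|^2/2at}$. Summing Assumption \ref{ass} over dyadic annuli gives
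\[
\int|z-y|^2e^{-\theta|z-y|^2/2at}\,d\pi_0\le Ct^{1+d/2}.
\]
Hence $\int|z-y|^2d\mu_{t,x}\le R^2+Ct$. By \eqref{cov}, the left side of \eqref{loglaw} is at most $2a(\gamma+\varepsilon)$. Let $a\downarrow\|A\|$ and $\varepsilon\downarrow0$. \qed

\subsection{A Common Base for the Examples}\label{pf:base}

Write $d=k+m$ with $k\ge0$ and $m\ge1$. We build a surface in which a null Cantor family of $k$-planes attracts a positive volume. Lowering the surface elsewhere will change the posterior without changing these nearest points.

\medskip
\textbf{The Cantor set.} Let $S\subset\mathbb N$ be infinite with infinite complement, and put $N(i)=\#(S\cap[1,i])$. Let $\nu$ be the law of $\sum_{i\in S}\epsilon_i2^{-i}$, where the $\epsilon_i$ are independent fair bits. It has no atoms, and its support $\mathcal C$ is null. Put $\Gamma=\mathcal C^m$, $\delta=\dist(\cdot,\Gamma)$ and $\Gamma_r=\{\delta\le r\}$. Fix smooth cutoffs $0\le\eta_r\le1$, equal to $1$ on $\Gamma_r$ and to $0$ off $\Gamma_{2r}$, with $|D^l\eta_r|\le Cr^{-l}$ for $l\le2$.

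Define $\omega(r)=2^{-N(i)}$ for $2^{-i-1}<r\le2^{-i}$, $i\ge0$, and $\omega(r)=1$ for $r>1$. Then $\omega$ is nondecreasing, $\omega(0+)=0$, $\omega(2r)\le2\omega(r)$, and $\omega(r)\ge r$ for $r\le1$. Counting dyadic cubes gives, for $0<w\le r\le1$,
\begin{equation}\label{count}
|\Gamma_w\cap B(v,r)|\le C\Big(\frac{w\,\omega(r)}{\omega(w)}\Big)^m,\qquad|\Gamma_w|\le C\Big(\frac w{\omega(w)}\Big)^m .
\end{equation}
The function $\Phi(v)=\sum_{l=1}^m\int_{-\infty}^{v_l}\nu((-\infty,s])\,ds$ is nonnegative and convex. Its gradient has modulus of continuity $C\omega$, and $\nabla\Phi(\Gamma)=[0,1]^m$.

\begin{lem}\label{lem:base}
There is a $C^1$ function $\phi_0\ge\Phi$, equal to $\Phi$ on $\Gamma$, whose gradient has modulus of continuity $C\omega$. If $m\ge2$, then $\phi_0\in W^{2,p}_{\rm loc}(\R^m)$ for all $1\le p<m$.
\end{lem}

\textbf{Proof:} Take $\Delta$ from Lemma \ref{tools}(d), extended by zero on $\Gamma$, and an even mollifier $\varrho$. Put
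\[
\phi_0(v)=\int\Phi(v+\Delta(v)\xi)\varrho(\xi)\,d\xi .
\]
Jensen's inequality gives $\phi_0\ge\Phi$. This averaging preserves affine functions. Subtracting the tangent plane of $\Phi$ at $v$ and differentiating the kernel, we obtain off $\Gamma$
\[
\phi_0-\Phi\le C\delta\,\omega(\delta),\qquad|\nabla\phi_0-\nabla\Phi|\le C\omega(\delta),\qquad|D^2\phi_0|\le C\omega(\delta)/\delta .
\]
The first bound shows that $\nabla\phi_0=\nabla\Phi$ on $\Gamma$. The modulus of continuity follows from the third bound when $|v-v'|\le\delta(v)/2$, and from the second otherwise.

Let $\lambda\ge1$. By \eqref{count}, $|\Gamma_r|\le C\lambda^{-m}$ whenever $\omega(r)/r>\lambda$. These sets are nested, so $|\{\omega(\delta)/\delta>\lambda\}|\le C\lambda^{-m}$. Thus the pointwise Hessian is in $L^p_{\rm loc}$ for $p<m$. If $m\ge2$, almost every line parallel to an axis misses $\Gamma$, so the pointwise Hessian is also the weak Hessian. \qed

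\textbf{The surface.} Let $\psi\ge0$ be a $C^1$ function on $\R^k\times\R^m$ that vanishes on $\R^k\times\Gamma$. Consider the graph $F(a,v)=(a,v,-\phi_0(v)-\psi(a,v))$ and the compact set $X$ of points
\[
x=(a^*,\hat v,h),\qquad\hat v=v^*+(h+\Phi(v^*))\nabla\Phi(v^*),
\]
with $a^*\in[0,1]^k$, $v^*\in\Gamma$ and $h\in[1,2]$. The graph lies in the convex set $\{(a,v,\zeta):\zeta\le-\Phi(v)\}$. The projection of $x$ onto this set is $(a^*,v^*,-\Phi(v^*))$, which lies on the graph. So it is the unique nearest point $P(x)$ of the graph, and $P|_X$ is the restriction of a Lipschitz map.

The Lipschitz map $x\mapsto\big(a^*,(\hat v-v^*)/(h+\Phi(v^*)),h\big)$ sends $X$ onto $[0,1]^d\times[1,2]$. Hence $|X|>0$.

We have
\begin{equation}\label{split}
f_x(F(a,v))=\tfrac12|a-a^*|^2+g(v)+\Psi(a,v),
\end{equation}
where $g(v)$ is $\frac12|v-\hat v|^2+\frac12(h+\phi_0(v))^2$ minus its value at $v^*$, and $\Psi=(h+\phi_0)\psi+\psi^2/2$. Thus $\Psi\ge\psi$, and $\Psi=0$ where $\psi=0$. With $\Phi$ in place of $\phi_0$, the function $g$ would be $1$-strongly convex with minimum at $v^*$. Also, $\nabla g$ has modulus $C\omega$ on $B(v^*,1)$. Therefore
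\begin{equation}\label{gbounds}
g(v)\ge\tfrac12|v-v^*|^2\ \text{ on }\R^m,\qquad g\le C_0\,r\omega(r)\ \text{ on }B(v^*,r)\text{ for }r\le1,
\end{equation}
where $C_0$ depends only on $m$.

To close the surface, cut off $\phi_0+\psi$ far from $X$, and insert the resulting graph in place of a flat disc in the boundary of a very large smooth convex body. This gives a closed hypersurface $D_0$, as regular as $\phi_0+\psi$, that agrees with the graph in an arbitrarily large ball. The nearest points for $x\in X$ are unchanged. Up to errors $O(e^{-c/t})$, posterior masses are comparable to those computed from the density proportional to $e^{-f_x(F(a,v))/t}\,da\,dv$.

Finally, each coordinate of $v^*$ is a Lipschitz function of $x\in X$ with values in the null set $\mathcal C$, so its gradient vanishes almost everywhere in $X$. It follows that for almost every $x\in X$, the matrix $A(x)$ is the orthogonal projection onto the first $k$ coordinates.

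\subsection{Construction of Examples \ref{ex:sob} and \ref{ex:log}}\label{pf:gate}

\begin{prop}\label{prop:gate}
Let $k\ge1$, $0\le\alpha<1$, $\gamma>0$ and $\omega(r)\le Cr^\alpha$. Given $r_j\downarrow0$, put
\[
\tau_j=r_j\omega(r_j),\qquad L_j=\log(1/\tau_j),\qquad w_j=\tau_j^{1/(1+\alpha)}L_j^3,
\]
and suppose that
\begin{equation}\label{hyp}
\Big(\frac{w_j\,\omega(r_j)}{r_j\,\omega(w_j)}\Big)^m\le\tau_j^{\gamma+o(1)} .
\end{equation}
Then $\psi\in C^{1,\alpha}$ can be chosen so that, for almost every $x\in X$,
\[
\limsup_{t\to0}\frac{t\|D^2\bar q(t,x)\|}{\log(1/t)}\ge2\gamma .
\]
\end{prop}

\textbf{Proof:} We drop the index $j$ where possible. At each scale we lower the surface everywhere near the Cantor planes, except very close to them and except in a periodic family of strips, called gates. As $t$ varies, the posterior will pass from one gate to the next.

\medskip
\textbf{Step 1: definition of $\psi$.} Fix $\varepsilon_0>0$ with $\frac12+\varepsilon_0<\frac1{1+\alpha}$, and put $R=\tau^{1/3}$. The left side of \eqref{hyp} is at least $2^{-m}$ if $w\ge r$, and at least $(w/r)^m$ if $w\le r$. Hence $w/r\le\tau^{\gamma/m+o(1)}$. Passing to a subsequence, we may assume that $\tau_1$ is small and
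\[
2w_j\le\min\{r_j/L_j^2,\ \tau_j^{1/2+\varepsilon_0}\},\qquad2R_{j+1}<w_j,\qquad\sum_j1/L_j<\infty .
\]
Choose a sequence of positive pairs $(\lambda,\varepsilon)$ converging to $(\sqrt\gamma,0)$, each with
\[
\varepsilon\le\varepsilon_0,\qquad\lambda^2\ge\gamma/2,\qquad\big(\lambda+\varepsilon/(2\lambda)\big)^2<\gamma .
\]
Assign a pair to every $j$ so that each pair is used infinitely often.

Let $\ell=\sqrt{2\tau L}$. The $i$-th gate, $i\in\mathbb Z$, is the interval with center $2i\lambda\ell$ and with half-length $\tau^{1/2+\varepsilon}$ for even $i$, $\tau^{1/2}$ for odd $i$. Let $\chi_j:\R\to[0,1]$ be smooth, equal to $0$ on the middle half of each gate and to $1$ outside the gates, with $|\chi_j^{(l)}|\le C\tau^{-l(1/2+\varepsilon_0)}$ for $l\le2$. Define
\[
\psi_j(a,v)=\tau L^2\chi_j(a_1)\big(\eta_R(v)-\eta_w(v)\big),\qquad\psi=\sum_j\psi_j .
\]
The $\psi_j$ are nonnegative, vanish on $\R^k\times\Gamma$, and have disjoint supports. They satisfy $|D^l\psi_j|\le C\tau L^2w^{-l}$ for $l\le2$. By interpolation, $\|\psi_j\|_{C^{1,\alpha}}\le C\tau L^2w^{-1-\alpha}\le C/L$, so $\psi\in C^{1,\alpha}$. For $v\in U:=\Gamma_R\setminus\Gamma_{2w}$ we have exactly $\psi=\tau L^2\chi_j(a_1)$.

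\medskip
\textbf{Step 2: favorable scales.} Fix one pair $(\lambda,\varepsilon)$. Call an index $j$ with this pair favorable for $x$ if
\[
a_1^*\in(\lambda-\xi)\ell+4\lambda\ell\,\mathbb Z\quad\text{for some $\xi$ with}\quad1+\varepsilon\le4\lambda\xi/\varepsilon\le1+2\varepsilon .
\]
These values of $a_1^*$ form periodic sets of a fixed positive density, with periods tending to zero. The union of any tail of these sets fills at least that proportion of every interval, so it has full measure by the Lebesgue density theorem. Thus almost every $x\in X$ has infinitely many favorable indices for every pair.

Fix such an $x$ and let $j\to\infty$ through its favorable indices. Our choices ensure that $(\lambda+\xi)^2<\gamma$ and $\xi<\lambda$, with margins independent of $j$. Put $t=\theta\tau$ with $1\le\theta\le1+3\varepsilon$. All estimates below are uniform in $\theta$ and $\xi$.

\medskip
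\textbf{Step 3: the transverse integral.} Let $W=\int_{\R^m}e^{-g/t}dv$. We claim that
\begin{equation}\label{transverse}
\int_{\R^m\setminus U}e^{-g/t}dv\le\tau^{\gamma+o(1)}W .
\end{equation}
By \eqref{gbounds}, $W\ge cr^m\ge c\tau^m$, and the set $\{g>\tau L^2\}$ contributes less than any power of $\tau$. The set $\{g\le\tau L^2\}$ lies in $B(v^*,2\sqrt\tau L)\subset\Gamma_R$. From a point $v$ of this set, move a distance $r$ against the gradient. This gives
\[
0\le g(v)-r|\nabla g(v)|+Cr\omega(r),
\]
so $|\nabla g(v)|\le C\tau L^2/r$.

Now tile $\R^m$ by cubes of side $r/L^2$. On each cube that meets $\{g\le\tau L^2\}$, the oscillation of $g$ is at most $C\tau$. By \eqref{count} and \eqref{hyp}, $\Gamma_{2w}$ fills a proportion at most $\tau^{\gamma+o(1)}$ of the cube. Summing over these cubes proves \eqref{transverse}.

\medskip
\textbf{Step 4: two competing gates.} Split the integral of $e^{-f_x/t}\,da\,dv$ into five regions and use \eqref{split} and \eqref{transverse}. On a gate, the upper bound uses $\Psi\ge0$, and the lower bound uses $\Psi=0$ on its middle half.
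\begin{center}
\begin{tabular}{ll}
\toprule
Region & Integral divided by $t^{k/2}W$\\
\midrule
$v\in U$, $a_1$ in the nearest even gate & $=\tau^{\varepsilon+(\lambda-\xi)^2/\theta+o(1)}$\\
$v\in U$, $a_1$ in the nearest odd gate & $=\tau^{(\lambda+\xi)^2/\theta+o(1)}$\\
$v\in U$, $a_1$ in the other gates & $\le\tau^{(3\lambda-\xi)^2/\theta+o(1)}$\\
$v\in U$, $a_1$ outside the gates & $\le Ce^{-L^2/\theta}$\\
$v\notin U$ & $\le\tau^{\gamma+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
The last three rows are negligible compared with the second. So the first two regions carry posterior mass $1-o(1)$, and the ratio of their masses is $\tau^{\varepsilon-4\lambda\xi/\theta+o(1)}$. This ratio tends to $\infty$ at $\theta=1$ and to $0$ at $\theta=1+3\varepsilon$. By continuity, for some $\theta$ both masses are $\frac12-o(1)$.

The two gates are $(2-o(1))\lambda\ell$ apart. At this time the posterior variance of $a_1$ is therefore at least $(1-o(1))\lambda^2\ell^2=(2\lambda^2-o(1))\tau L$. By \eqref{cov}, the upper limit in the statement is at least $2\lambda^2/(1+3\varepsilon)$. Let $(\lambda,\varepsilon)\to(\sqrt\gamma,0)$. \qed

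\paragraph{Proof of Example \ref{ex:log}}
Let $b=2/(1+\alpha)$ and $S=\mathbb N\setminus\bigcup_j(n_j,bn_j]$, where the $n_j$ are integers with $n_{j+1}/n_j\to\infty$. Then $\liminf N(i)/i=1/b>\alpha$, so $\omega(r)\le Cr^\alpha$. For $r_j=2^{-n_j}$ we have
\[
\omega(r_j)=r_j^{1+o(1)},\quad\tau_j=r_j^{2+o(1)},\quad w_j=r_j^{b+o(1)},\quad\omega(w_j)=r_j^{1+o(1)} .
\]
Thus \eqref{hyp} holds with $2\gamma=m(b-1)=(d-k)\frac{1-\alpha}{1+\alpha}$. Almost everywhere in $X$, the matrix $A$ has rank $k$ and norm $1$. Proposition \ref{prop:gate} and Theorem \ref{thm:log} give equality in \eqref{loglaw}. \qed

\paragraph{Proof of Example \ref{ex:sob}}
Take $k=1$ and $m=d-1>p$. Choose $\beta\in(\alpha,1)$ with $p(1-\alpha)<m(1-\beta)$, and choose $S$ so that $N(i)=\lfloor\beta i\rfloor$. Then $\omega(r)$ is comparable to $r^\beta$ for $r\le1$. So \eqref{hyp} holds for $r_j=2^{-j}$ with
\[
\gamma=m(1-\beta)\Big(\frac1{1+\alpha}-\frac1{1+\beta}\Big)>0 .
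\]
By Lemma \ref{lem:base}, it remains to check that $\psi\in W^{2,p}_{\rm loc}$. For $v\in\Gamma_{2w}$ we have $|D^2\psi_j|\le C\tau L^2w^{-2}\le Cw^{\alpha-1}$. For $v\in\Gamma_{2R}\setminus\Gamma_{2w}$ we have $|D^2\psi_j|\le CL^2\tau^{-2\varepsilon_0}$. By \eqref{count}, on any bounded set,
\[
\int|D^2\psi_j|^p\le Cw^{m(1-\beta)-p(1-\alpha)}+CL^{2p}\tau^{m(1-\beta)/3-2p\varepsilon_0}.
\]
If $\varepsilon_0$ is chosen small enough, this is $O(\tau_j^c)$ for some $c>0$. Hence $\sum\psi_j$ converges in $W^{2,p}_{\rm loc}$. \qed

\subsection{Construction of Example \ref{ex:moat}}\label{pf:moat}

Increasing $\vartheta$ if necessary, assume $\vartheta(t)\log(1/t)\ge1$ for small $t$. Take $k=0$, $m=d$, $1<b<2/(1+\alpha)$ and $S=\mathbb N\setminus\bigcup_j(n_j,bn_j]$. Put
\[
r_j=2^{-n_j},\qquad w_j=r_j^b,\qquad K_j=\omega(r_j)/r_j,\qquad\tau_j=r_j\omega(r_j)=K_jr_j^2 .
\]
Once $n_j>bn_{j-1}$, the number $K_j=2^{n_j-N(n_j)}$ depends only on $n_1,\dots,n_{j-1}$. We can therefore choose the integers $n_j$ successively so large that $n_j>jbn_{j-1}$, $(b-1)n_j\ge1$, and
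\[
r_j<w_{j-1},\qquad100w_j\le r_j,\qquad\tau_jw_j^{-1-\alpha}\le2^{-j},\qquad\sup_{(0,r_j]}\vartheta\le\frac1{jK_j}.
\]
Then $K_j\ge2^{j-1}$, $\omega(w_j)=\omega(r_j)$, and $\omega(r)\le Cr^\alpha$. With $C_0$ from \eqref{gbounds}, define
\[
\psi_j=(C_0+1)\tau_j\big(\eta_{r_j/10}-\eta_{w_j}\big),\qquad\psi=\sum_j\psi_j .
\]
The supports are disjoint, and $\|\psi_j\|_{C^{1,\alpha}}\le C2^{-j}$. If $d=2$, then \eqref{count} gives
\[
\int|D^2\psi_j|\le C\tau_j\big(w_j^{-2}|\Gamma_{2w_j}|+r_j^{-2}|\Gamma_{r_j}|\big)\le\frac{C\tau_j}{\omega(r_j)^2}=\frac C{K_j},
\]
which is summable. Together with Lemma \ref{lem:base}, this gives the stated regularity.

Fix $x\in X$ and a large $j$, and drop the index. The set $\Gamma$ lies within $Cw$ of the lattice $r\mathbb Z^m$, so $\delta(v)=|v-v^*|+O(w)$ on $B(v^*,r/2)$. For a large constant $C_1$, consider
\[
U_1=\{|v-v^*|\le C_1w\},\qquad U_2=\{C_1w<|v-v^*|\le r/10\}.
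\]
On $U_2$ we have $\psi=(C_0+1)\tau$. On $\{r/4\le|v-v^*|\le r/2\}$ we have $\psi=0$, so \eqref{gbounds} gives $Z\ge cr^me^{-C_0\tau/t}$. Hence
\[
\mu_{t,x}(F(U_1))\le C(w/r)^me^{C_0\tau/t},\qquad\mu_{t,x}(F(U_2))\le Ce^{-\tau/t}.
\]

Let $t_j=2C_0\tau/\log(r/w)$. The second mass is $o(1)$ uniformly for $t\le t_j$. The first is at most $C(w/r)^{m-1/2}=o(1)$ at $t=t_j$, and it tends to $1$ as $t\to0$ with $j$ fixed. So it equals $1/2$ at some $t\le t_j$. At that time a mass of at least $1/3$ lies at distance at least $r/20$ from $F(U_1)$, and thus $\|\Cov(\mu_{t,x})\|\ge cr^2$.

Finally, $t\le t_j\le r_j$ and $t\log(1/t)\le t_j\log(1/t_j)\le CK_jr^2$. By \eqref{cov},
\[
\frac{t\|D^2\bar q(t,x)\|}{\vartheta(t)\log(1/t)}\ge\frac c{K_j\vartheta(t)}-1\ge cj-1 .
\]
Let $j\to\infty$. Since $k=0$, we also have $A=0$ almost everywhere in $X$. \qed

\section{Broader Impact}

This work is theoretical. Its examples show that methods which read geometry from the Jacobian of a denoiser can be unstable at small noise, even when the denoiser is exact and the data are uniform on a $C^{1,\alpha}$ manifold.

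\begin{thebibliography}{99}

\bibitem{BD} N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

\bibitem{Caf} L. A. Caffarelli. Interior a priori estimates for solutions of fully non-linear equations. \emph{Ann. of Math.}, 130:189--213, 1989.

\bibitem{CZ} A. P. Calder\'on and A. Zygmund. Local properties of solutions of elliptic partial differential equations. \emph{Studia Math.}, 20:171--225, 1961.

\bibitem{CLY} J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

\bibitem{DB} V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. \emph{Trans. Mach. Learn. Res.}, 2022.

\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{MWXY} C. Mooney, Z. Wang, J. Xin, and Y. Yu. Global well-posedness and convergence analysis of score-based generative models via sharp Lipschitz estimates. arXiv:2405.16104, 2024.

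\bibitem{Mu} X. Mu, Z. Shang, Z. Zhou, C. Zhou, Q. Meng, G. Yan, and Z. Ma. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894, 2026.

\bibitem{Pid} J. Pidstrigach. Score-based generative models detect manifolds. In \emph{NeurIPS}, 2022.

\bibitem{Pon} S. P. Ponomarev. Property N of homeomorphisms of the class $W^1_p$. \emph{Siberian Math. J.}, 28, 1987.

\bibitem{San} M. Santilli. The spherical image of singular varieties of bounded mean curvature. arXiv:1903.10379, 2019.

\bibitem{SV} M. Santilli and P. Valentini. Alexandrov sphere theorems for $W^{2,n}$-hypersurfaces. arXiv:2409.01061, 2024.

\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

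\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wan} Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

\end{thebibliography}

\end{document}
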